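\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\F}{\overline{F}}
\newcommand{\T}{\overline{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\theta_{opt}}

\title{Asymptotics of the Optimal Threshold in Two Level Processor Sharing\\ Beyond Two Exponential Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the threshold that minimizes the expected sojourn time in the Two Level Processor Sharing (TLPS) queue with Poisson arrivals and load $\rho<1$. We give an explicit formula for the expected sojourn time for every continuous job size distribution with finite mean, and use it to locate the optimal threshold in three asymptotic regimes. For a mixture of short and very long jobs, the optimal threshold is an explicit quantile of the short job size. This needs a regularity condition on the short jobs and a separation condition, which is sharp up to boundary cases. For every hyper-exponential distribution with $2\le N<\infty$ distinct phases, we find the optimal threshold up to an additive $o(1)$ as $\rho\to1$. For every power tail with finite mean, we find the optimal threshold and the optimal sojourn time up to a factor $1+o(1)$ as $\rho\to1$. If the tail index lies in $(1,2)$, the high priority queue should be idle for a fraction $\sqrt{1-\rho}$ of the time, and the mean number of jobs is then asymptotic to $2/\sqrt{1-\rho}$.

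\medskip\noindent\textbf{Key-words:} Two Level Processor Sharing, optimal threshold, hyper-exponential distribution, heavy tails, heavy traffic.
\end{abstract}

\section{Introduction}

A server that does not know the job sizes can still favour short jobs, by lowering the priority of those that have already received much service. The Two Level Processor Sharing (TLPS) discipline \cite{kleinrock} does this with a single threshold $\theta$, and it has been proposed for differentiating short and long TCP flows \cite{RuN2C}. To use it, one has to choose $\theta$ so that the expected sojourn time $\T(\theta)$ is small.

The closest earlier work is that of Avrachenkov, Brown and Osipova \cite{ABO}. For two exponential phases with rates $\mu_1>\mu_2$ they computed $\T(\theta)$ and proposed the threshold
\begin{equation}\label{eq:ABO}
\tilde\theta=\frac1{\mu_1-\mu_2}\ln\frac{\mu_1-\lambda}{\mu_2(1-\rho)} .
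\end{equation}
They showed that, as $\epsilon=\mu_2/\mu_1\to0$ at fixed load, $\T'(\tilde\theta)=o(\epsilon)$ and $\T(\tilde\theta)$ has the same limit as $\min\T$. For more phases they gave an upper bound on $\T$, and they left the choice of threshold for heavy-tailed job sizes to future work.

The function $\T$ is determined by an integral equation of Kleinrock, Muntz and Rodemich \cite{KMR}, whose unique solvability was proved in \cite{AAB}. For hyper-exponential job sizes, Bansal \cite{bansal} reduced it to a linear system, and Osipova \cite{osipova} solved it in terms of the roots of a polynomial. Marin, Rossi and Zen \cite{MRZ} optimize the threshold numerically for acyclic phase-type distributions. Heavy-traffic thresholds were studied in \cite{CD,LLSW} for a different two-level policy, which uses size information and serves each level in order of arrival. We know of no analytic description of the optimal TLPS threshold beyond \eqref{eq:ABO}.

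Our results are arranged as follows. In Section~\ref{sec:model} we describe the model and compute $\T(\theta)$ for any continuous job size distribution with finite mean. We observe that the integral equation reduces to the one satisfied by the covariance density of a self-exciting point process. The solution of that equation is due to Hawkes \cite{hawkes}, and we use its resolvent form as in \cite{BM}.

In Section~\ref{sec:two} we keep the regime of \cite{ABO}, with short and very long jobs at a fixed load, but neither class has to be exponential. The short jobs have finite variance and a hazard rate with a finite limit. Under a separation condition we obtain the optimal threshold as a quantile of the short job size. For two exponential phases the condition always holds, and we get $\opt-\tilde\theta\to0$ and $\T(\tilde\theta)-\min\T=o(\epsilon)$.

In Section~\ref{sec:many} we treat any finite number of exponential phases as $\rho\to1$. For two phases this leads to a single formula that, unlike \eqref{eq:ABO}, is valid both for $\epsilon\to0$ and for $\rho\to1$.

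In Section~\ref{sec:heavy} we answer the heavy-tailed question of \cite{ABO} in the limit $\rho\to1$. For two broad classes of distributions we approximate $\T(\theta)$ uniformly in $\theta$, and for all power tails with finite mean we find the optimum together with its constant. One technical proof is deferred to the Appendix.

\section{Model description}\label{sec:model}

\subsection{Main definitions}

Arrivals are Poisson with rate $\lambda$. The job size $X$ has a continuous distribution function $F$ with $F(0)=0$, tail $\F=1-F$, mean $m<\infty$ and second moment $d\le\infty$. The load is $\rho=\lambda m<1$. Jobs with attained service below $\theta$ share the server equally. When there are none, the remaining jobs share it equally.

With $\rho_\theta=\lambda\E\min(X,\theta)$, we put
\begin{gather*}
\delta=1-\rho,\qquad a=\lambda\E(X-\theta)^+,\qquad s=1-\rho_\theta=\delta+a,\qquad q=\frac as,\\
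W=\frac{\lambda\E[\min(X,\theta)^2]}{2s},\qquad k(x)=\frac{\lambda\F(\theta+x)}{s}\quad(x\ge0).
\end{gather*}
We usually suppress the dependence on $\theta$. The kernel $k$ is nonincreasing, its integral is $q$, and $1-q=\delta/s\ge\delta$. When $d<\infty$ we also use
\begin{equation}\label{eq:wA}
w=\frac{\lambda d}2,\qquad A=\frac\lambda2\E\big[((X-\theta)^+)^2\big],\qquad\text{so that}\qquad sW+a\theta=w-A .
\end{equation}
It is convenient to work with the mean number of jobs $L(\theta)=\lambda\T(\theta)$. Ordinary Processor Sharing (PS) corresponds to $L(0)=\rho/\delta$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The expected sojourn time in the TLPS system}

We start from the following known description \cite{kleinrock,AAB}, which is also the one used in \cite[Section~2.2]{ABO}. A job of size $x\le\theta$ has expected sojourn time $x/s$. A job of size $x>\theta$ has expected sojourn time $(W+\theta+\alpha(x-\theta))/s$, where $\alpha(0)=0$ and $\alpha'$ is the bounded solution of
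\begin{equation}\label{eq:KMR}
\alpha'=\mathcal K\alpha'+2(W+\theta)k+1,\qquad
\mathcal Kf(x)=\int_0^\infty k(x+y)f(y)\,dy+\int_0^xk(x-y)f(y)\,dy .
\end{equation}
This solution is unique, because $\mathcal K$ is a positive operator with $\mathcal K1=q<1$. Averaging over the job size gives
\begin{equation}\label{eq:L0}
L(\theta)=\frac1s-1+Wk(0)+\int_0^\infty\alpha'(x)k(x)\,dx .
\end{equation}

\subsection{Explicit form for the expected sojourn time}

Let $r=\sum_{n\ge1}k^{*n}$ be the resolvent of $k$, and let $\hat k(\omega)=\int_0^\infty e^{-i\omega x}k(x)\,dx$. Summing over $n$, we have
\begin{equation}\label{eq:rbounds}
\|r\|_1=\frac q{1-q},\qquad\|r\|_\infty\le\frac{k(0)}{1-q},\qquad\text{and hence}\qquad\|r\|_2^2\le\frac{q\,k(0)}{(1-q)^2}.
\end{equation}

\begin{Theorem}\label{th:exact}
For every continuous job size distribution with finite mean, every $\rho<1$ and every $\theta\ge0$,
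\[
\alpha'(x)=\frac1{1-q}+2(W+\theta)u(x),\qquad u(x)=r(x)+\int_0^\infty r(y)r(x+y)\,dy,
\]
and
\begin{equation}\label{eq:L}
L(\theta)=\Phi(s)-2+Q(\theta),\qquad\Phi(s)=\frac1s+\frac s\delta,\qquad Q(\theta)=Wk(0)+2(W+\theta)\|r\|_2^2,
\end{equation}
where
\begin{equation}\label{eq:planch}
\|r\|_2^2=\frac1\pi\int_0^\infty\frac{|\hat k(\omega)|^2}{|1-\hat k(\omega)|^2}\,d\omega .
\end{equation}
\end{Theorem}

\begin{proof}
Extend $k$ and $r$ by zero to the negative axis, and put $\check r(x)=r(-x)$. For $x\ne0$ the even extension of $u$ equals $r+\check r+r*\check r$. Since $k*r=r-k$,
\[
k*u=(r-k)+k*\check r+(r-k)*\check r=u-k-\check r .
\]
For $x>0$ we have $\check r(x)=0$, and $k*u=\mathcal Ku$ because $u$ is even. Thus
\begin{equation}\label{eq:u}
u=k+\mathcal Ku,
\end{equation}
and by continuity this also holds at $x=0$. So the stated $\alpha'$ is a bounded solution of \eqref{eq:KMR}. As $r(0)=k(0)$, equation \eqref{eq:u} at $x=0$ reads
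\begin{equation}\label{eq:u0}
\int_0^\infty u(x)k(x)\,dx=u(0)-k(0)=\|r\|_2^2 .
\end{equation}
Substituting into \eqref{eq:L0} and using $q/(1-q)=s/\delta-1$, we get \eqref{eq:L}. Formula \eqref{eq:planch} is Plancherel's identity for $\hat r=\hat k/(1-\hat k)$.
\end{proof}

\begin{Lemma}\label{lem:pert}
Let $k,\tilde k$ be bounded, nonnegative and nonincreasing, with integrals at most $1-\delta$ and resolvents $r,\tilde r$. Then
\[
\big|\,\|r\|_2^2-\|\tilde r\|_2^2\,\big|\le\delta^{-3}\big(k(0)+\tilde k(0)\big)\|k-\tilde k\|_1 .
\]
\end{Lemma}

\begin{proof}
Telescoping gives $\|k^{*n}-\tilde k^{*n}\|_1\le n(1-\delta)^{n-1}\|k-\tilde k\|_1$, so $\|r-\tilde r\|_1\le\delta^{-2}\|k-\tilde k\|_1$. Multiply by the bound on $\|r+\tilde r\|_\infty$ from \eqref{eq:rbounds}.
\end{proof}

By Lemma~\ref{lem:pert}, $L$ is continuous. Since $Q\ge0$,
\begin{equation}\label{eq:lower}
L(\theta)\ge\Phi(s)-2\ge2\delta^{-1/2}-2 .
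\end{equation}
(This also follows from the bound $\alpha(x)\ge x/(1-q)$ of \cite{AAB}.) In particular $\liminf_{\theta\to\infty}L(\theta)\ge\Phi(\delta)-2=L(0)$, so the minimum of $L$ is attained. From now on $\opt$ denotes an arbitrary minimizer.

\section{Job size distribution with two classes}\label{sec:two}

\subsection{Notations}

Short jobs arrive at rate $\lambda_1$ and have size $X_1$. Long jobs arrive at rate $\epsilon\lambda_2$ and have size $X_2/\epsilon$. The distribution functions $F_1,F_2$ of $X_1,X_2$ are fixed, continuous and zero at the origin, and
\[
\lambda\F(x)=\lambda_1\F_1(x)+\epsilon\lambda_2\F_2(\epsilon x),\qquad\epsilon\to0 .
\]
The class loads are $\rho_j=\lambda_j\E X_j$. The rates $\lambda_j$ may depend on $\epsilon$, provided that they have positive limits with $\rho_1+\rho_2<1$. Unless stated otherwise, the quantities defined below are evaluated at these limits. Throughout the section we assume:

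\medskip\noindent
\textbf{(R)} $\E X_2<\infty$, $\E X_1^2<\infty$, $\F_1>0$, and $F_1$ has a density whose hazard rate $z(x)$ tends to some $\nu\in[0,\infty)$ as $x\to\infty$.
\medskip

Let $\sigma=1-\rho_1$, $w_1=\lambda_1\E X_1^2/2$ and $a_j(x)=\lambda_j\E(X_j-x)^+$, so that $s=\delta+a_1(\theta)+a_2(\epsilon\theta)$. We use two auxiliary TLPS systems. System~1 has arrival rate $\lambda_1$ and job size $X_1$. System~2 has arrival rate $\lambda_2/\sigma$ and job size $X_2$. Let $L_j$ and $Q_j$ be the functions of Theorem~\ref{th:exact} for system $j$. Let $r_2$ be the resolvent of $k_2=\lambda_2\F_2/\sigma$, the kernel of system~2 at threshold zero. With $\Phi$ always referring to the original system, define
\begin{align*}
G_1(x)&=\Phi(\sigma+a_1(x))-\Phi(\sigma)+Q_1(x),&J&=\frac1\delta-\frac{1-\nu w_1}{\sigma^2},\\
G_2(t)&=\Phi(\delta+a_2(t))-\Phi(\sigma)+Q_2(t),&S&=2\|r_2\|_2^2-\lambda_2\Big(\frac1\delta-\frac1{\sigma^2}\Big),
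\end{align*}
and $L^*=\Phi(\sigma)-2=\rho_1/\sigma+\rho_2/\delta$. We call the classes \emph{separable} if
\[
J>0,\qquad S>0,\qquad G_1>0\ \text{on }[0,\infty),\qquad G_2>0\ \text{on }(0,\infty).
\]
Proposition~\ref{prop:sep} gives simple sufficient conditions.

\subsection{Optimal threshold approximation}

The first lemma shows that $G_j$ measures the cost of placing the threshold inside class $j$.

\begin{Lemma}\label{lem:scales}
Let $\epsilon\to0$. If $\theta\to x<\infty$, then $L(\theta)\to L^*+G_1(x)$. If $\epsilon\theta\to t\in(0,\infty)$, then $L(\theta)\to L^*+G_2(t)$. If $\epsilon\theta\to\infty$, then $\liminf L(\theta)>L^*$. Moreover,
\begin{equation}\label{eq:JS}
\lim_{x\to\infty}\frac{G_1(x)}{a_1(x)}=J,\qquad\lim_{t\to0}\frac{G_2(t)}t=S .
\end{equation}
\end{Lemma}

\begin{proof}
If $\theta\to x$, then $s\to\sigma+a_1(x)$, and $W$ and $k(0)$ tend to their values in system~1. So does $\hat k(\omega)$ for each $\omega>0$, since the long jobs contribute $O(\epsilon/\omega)$ to it. We have $|\hat k(\omega)|\le\min(1,2k(0)/\omega)$ and $|1-\hat k|\ge\delta$. Dominated convergence in \eqref{eq:planch} gives $Q\to Q_1(x)$.

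If $\epsilon\theta\to t\in(0,\infty)$, then $s\to\delta+a_2(t)$. A change of the time unit does not affect $Q$, so we may replace $\theta,W,k(y)$ by $\epsilon\theta,\epsilon W,\epsilon^{-1}k(y/\epsilon)$. Since $\theta\F_1(\theta)\to0$, the new kernel converges in $L^1$ and at $y=0$ to the kernel of system~2 at threshold $t$. Also $\epsilon W$ tends to the value of $W$ in that system. Lemma~\ref{lem:pert} gives $Q\to Q_2(t)$.

If $\epsilon\theta\to\infty$, then $s\to\delta$, and \eqref{eq:lower} gives $\liminf L\ge\rho/\delta>L^*$.

In system~1, as $x\to\infty$, we have $W\to w_1/\sigma$. Also $k(0)/a_1\to\nu/\sigma$, because $\F_1(x)=\int_x^\infty z\F_1$. By \eqref{eq:rbounds}, $(W+x)\|r\|_2^2=O(x\F_1(x)a_1)=o(a_1)$. In system~2, as $t\to0$, we have $W=O(t^2)$, $\|r\|_2\to\|r_2\|_2$ and $\delta+a_2(t)=\sigma-\lambda_2t+o(t)$. Since $\Phi'(\sigma)=1/\delta-1/\sigma^2$, we obtain \eqref{eq:JS}.
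\end{proof}

It remains to study thresholds between the two scales. Put $v(\theta)=\lambda_1\F_1(\theta)$.

\begin{Lemma}\label{lem:exp}
There are locally absolutely continuous functions $P=P_\epsilon$ such that, whenever $\theta\to\infty$ and $\epsilon\theta\to0$, we have $L(\theta)\to L^*$ and
\begin{align}
L(\theta)&=P(\theta)+o(\epsilon+v)+O(\epsilon^2\theta^2),\label{eq:LP}\\
P'(\theta)&=\epsilon S-Jv+o(\epsilon+v).\label{eq:Pprime}
\end{align}
\end{Lemma}

\begin{proof}
In this proof $\sigma$, $w_1$, $k_2$, $r_2$ and $\Phi$ are evaluated at the current rates $\lambda_1,\lambda_2$. From $\E X_1^2<\infty$ we get $\theta^2v\to0$ and $\theta a_1(\theta)\to0$. The definitions give
\[
s=\sigma+O(a_1+\epsilon\theta),\qquad W=\frac{w_1}\sigma+o(1)+O(\epsilon\theta^2),\qquad k(0)=(1+o(1))\frac{v+\epsilon\lambda_2}\sigma .
\]
Since $\|\F_2(t+\cdot)-\F_2\|_1\le t$, the $L^1$ distance from $k$ to the kernel $\epsilon k_2(\epsilon\,\cdot)$ is $O(a_1+\epsilon\theta)$. By Lemma~\ref{lem:pert},
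\[
\|r\|_2^2=\epsilon\|r_2\|_2^2+O\big((v+\epsilon)(a_1+\epsilon\theta)\big).
\]
After multiplication by $W+\theta=O(\theta)$, the error term becomes $o(\epsilon+v)+O(\epsilon^2\theta^2)$. Thus \eqref{eq:L} gives \eqref{eq:LP} with
\[
P(\theta)=\Phi(s(\theta))-2+\frac{w_1}{\sigma^2}\big(v(\theta)+\epsilon\lambda_2\big)+2\epsilon\|r_2\|_2^2\Big(\theta+\frac{w_1}\sigma\Big).
\]
In particular $L(\theta)\to L^*$. Differentiating $P$ and using $s'=-v-\epsilon\lambda_2\F_2(\epsilon\theta)$ and $v'=-zv$, we get \eqref{eq:Pprime}.
\end{proof}

\begin{Theorem}\label{th:two}
Assume \textup{(R)} and let $\epsilon\to0$.

\textup{(a)} If the classes are separable, then $L(\opt)\to L^*$ and
\begin{equation}\label{eq:quantile}
\lambda_1\F_1(\opt)\sim\epsilon\,S/J .
\end{equation}
If in addition $\nu>0$, let $\theta_\epsilon$ solve $\lambda_1\F_1(\theta_\epsilon)=\epsilon S/J$. Then $\opt-\theta_\epsilon\to0$, and every threshold $\theta=\theta_\epsilon+o(1)$ satisfies $\T(\theta)-\T(\opt)=o(\epsilon)$.

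\textup{(b)} If $J<0$, or $S<0$, or one of $G_1,G_2$ takes a negative value, then $\limsup L(\opt)<L^*$. In that case every choice with $\theta\to\infty$ and $\epsilon\theta\to0$ stays a positive amount above the optimum.
\end{Theorem}

\begin{proof}
Part (b) follows at once from Lemmas~\ref{lem:scales} and~\ref{lem:exp}. In case (a) these lemmas, applied along subsequences, show that $\opt\to\infty$, $\epsilon\opt\to0$ and $L(\opt)\to L^*$. Fix $\eta\in(0,1/2)$ and put $v_0=\epsilon S/J$. Any $\theta'$ with $v(\theta')=(1\pm\eta)v_0$ satisfies $\theta'\to\infty$ and $\epsilon\theta'^2=O(v(\theta')\theta'^2)\to0$.

Suppose that $v(\opt)\ge(1+2\eta)v_0$ along a subsequence. Choose $\theta'>\opt$ with $v(\theta')=(1+\eta)v_0$. The hazard rate is bounded on $[\opt,\theta']$, so \eqref{eq:Pprime} gives $-P'\ge cv\ge c|v'|$ there. Hence
\[
P(\opt)-P(\theta')\ge c\big(v(\opt)-v(\theta')\big)\ge c\big(v(\opt)+\epsilon\big).
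\]
At both points the error in \eqref{eq:LP} is $o(v(\opt)+\epsilon)$. So $L(\theta')<L(\opt)$ for small $\epsilon$, a contradiction.

Suppose next that $v(\opt)\le(1-2\eta)v_0$ along a subsequence. Choose $\theta'<\opt$ with $v(\theta')=(1-\eta)v_0$. By \eqref{eq:Pprime}, $P(\opt)-P(\theta')\ge c\epsilon(\opt-\theta')$. The bound on the hazard rate gives $\opt-\theta'\ge c$. Also
\[
\epsilon^2\opt^2\le2\epsilon^2\theta'^2+2\epsilon\opt\cdot\epsilon(\opt-\theta'),
\]
so the errors in \eqref{eq:LP} are $o(\epsilon(\opt-\theta'))$. This is again a contradiction, and \eqref{eq:quantile} follows.

If $\nu>0$, then \eqref{eq:quantile} says that $\int_{\theta_\epsilon}^{\opt}z\to0$, so $\opt-\theta_\epsilon\to0$. Within a bounded distance of $\theta_\epsilon$ we have $P'=O(\epsilon)$ and $L-P=o(\epsilon)$. This gives the last claim of (a).
\end{proof}

\subsection{Examples}

\begin{Proposition}\label{prop:sep}
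The conditions on $J$ and $G_1$ hold if $\sigma^2>\delta$. They hold for all loads if $X_1$ is exponential, and then $J=\rho_2/(\delta\sigma)$. The conditions on $S$ and $G_2$ hold if $\sigma^2\le\delta$. They hold for all loads if $X_2$ is exponential, and then $S=\rho_1\lambda_2/\sigma^2$.
\end{Proposition}

\begin{proof}
The function $\Phi$ decreases on $(0,\sqrt\delta]$ and increases afterwards, and $Q_j\ge0$. With the definitions of $J$ and $S$, this proves the two statements involving $\sigma^2$. Applying \eqref{eq:L} to the auxiliary systems, we can also write
\[
G_1(x)=a_1(x)\Big(\frac1\delta-\frac1\sigma\Big)+L_1(x)-L_1(0),\qquad
G_2(t)=\frac{\rho_1}{\delta+a_2(t)}-\frac{\rho_1}\sigma+L_2(t)-L_2(0).
\]
If $X_j$ is exponential, the number of jobs in system $j$ is that of an M/M/1 queue for every threshold, so $L_j$ is constant. Then $G_j>0$, and \eqref{eq:JS} gives the values of $J$ and $S$.
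\end{proof}

For instance, let the long jobs be exponential and let $1-\rho_1>\sqrt{1-\rho}$. For any short job distribution satisfying (R), we obtain
\[
\lambda_1\F_1(\opt)\sim\frac{\rho_1\delta}{\sigma^2-\delta(1-\nu w_1)}\;\epsilon\lambda_2 .
\]
So short jobs should be demoted at a fixed multiple of the arrival rate of long jobs.

Two exponential classes are always separable. Here $\lambda_1=\rho_1\mu_1$ and $\epsilon\lambda_2=\rho_2\mu_2$, so
\begin{equation}\label{eq:H2fixed}
\opt=\frac1{\mu_1}\ln\frac{\mu_1(1-\rho_1)}{\mu_2(1-\rho)}+o(1).
\end{equation}
Since $\lambda\to\rho_1\mu_1$, the threshold \eqref{eq:ABO} differs from this by $o(1)$. In the setting of \cite{ABO} we therefore have $\opt-\tilde\theta\to0$ and $\T(\tilde\theta)-\T(\opt)=o(\epsilon)$.

\section{Hyper-exponential job size distribution with many phases}\label{sec:many}

\subsection{Notations}

Let $\F(x)=\sum_{i=1}^Np_ie^{-\mu_ix}$, where $2\le N<\infty$, $p_i>0$ and $\mu_1>\dots>\mu_N>0$. In this section we write $\mu=\mu_N$, $\nu=\mu_{N-1}$ and
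\[
\rho_i=\frac{\lambda p_i}{\mu_i},\qquad a_i=\rho_ie^{-\mu_i\theta},\qquad a_f=\sum_{i<N}a_i,\qquad b_i=1-\frac\mu{\mu_i},\qquad B=\sum_{i<N}b_i\rho_i .
\]
Then $w=\sum_i\rho_i/\mu_i$, $A=\sum_ia_i/\mu_i$ and $k(x)=s^{-1}\sum_i\mu_ia_ie^{-\mu_ix}$. Note that $\rho_N\le\mu w\le1$. With $u$ from Theorem~\ref{th:exact}, put
\[
U_i=\mu_i\int_0^\infty e^{-\mu_ix}u(x)\,dx,\qquad H_i=\frac1\delta-\frac1s+\frac{\mu_iW+2(W+\theta)U_i}s\ \ge0 .
\]

\subsection{Optimal threshold approximation}

In heavy traffic the position of the minimum is decided by lower order terms of $L$. We isolate them with a form of Kleinrock's work conservation law \cite{kleinrock}.

\begin{Lemma}\label{lem:cons}
For every $\theta\ge0$ and every $i$,
\begin{equation}\label{eq:cons}
L(\theta)=\frac{\mu w}\delta+\frac Bs+\sum_{j<N}b_ja_jH_j,\qquad
\Big|U_i-\frac{a^2}{2\delta A}\Big|\le\mu+\mu_1\frac{a_f}{a_N}.
\end{equation}
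\end{Lemma}

\begin{proof}
The even extension of $u$ has integral $(1+\|r\|_1)^2-1$, so $\int_0^\infty u=((1-q)^{-2}-1)/2$. Integrating \eqref{eq:u} over $(0,\infty)$ gives
\begin{equation}\label{eq:mean}
\sum_i\frac{a_i}{\mu_i}U_i=s\Big((1-q)\int_0^\infty u-q\Big)=\frac{a^2}{2\delta}.
\end{equation}
Put $M_i=\rho_i/s+a_iH_i$. By \eqref{eq:L} and \eqref{eq:u0}, $L=\sum_iM_i$. By \eqref{eq:mean} and \eqref{eq:wA},
\[
\sum_i\frac{M_i}{\mu_i}=\frac{w-A}s+\frac A\delta+\frac{a(sW+a\theta)}{s\delta}=\frac w\delta .
\]
Subtracting $\mu$ times this identity from $L=\sum_iM_i$ proves the first claim.

Next we show that $u$ is decreasing, using the location of roots as in \cite{osipova}. The Laplace transform $\psi(p)=s^{-1}\sum_i\mu_ia_i/(\mu_i+p)$ of $k$ has negative derivative away from its poles, and $\psi(0)=q<1$. So $1-\psi$ has $N$ simple negative zeros, and at each of them $\psi/(1-\psi)$ has the positive residue $-1/\psi'$. Hence $r$ is a positive combination of decaying exponentials, and so is $u$.

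It follows that all the $U_i$ lie in $[U_N,u(0)]$. By \eqref{eq:mean}, so does their weighted mean $a^2/(2\delta A)$. Finally, \eqref{eq:u0} gives
\[
a_N(u(0)-U_N)\le\sum_ia_i(u(0)-U_i)=s\big(k(0)-(1-q)u(0)\big)\le\mu a_N+\mu_1a_f .\qedhere
\]
\end{proof}

\begin{Theorem}\label{th:many}
Fix $\mu_1,\dots,\mu_{N-1}$. Let $\rho\to1$ in such a way that every $\rho_i$ has a positive limit and $\mu_N\to\mu^*\in[0,\mu_{N-1})$. (This includes the case of a fixed job size distribution.) Then $\opt-\theta^\circ\to0$, where
\begin{equation}\label{eq:thetamany}
\theta^\circ=\frac1{\mu_{N-1}}\ln\frac{(\mu_{N-1}-\mu_N)^2\,\rho_{N-1}\,w}{\mu_{N-1}\,B\,(1-\rho)} .
\end{equation}
Moreover, $\T(\opt)/\T(0)$ and $\T(\theta^\circ)/\T(0)$ both equal $\mu_Nw+o(1)$.
\end{Theorem}

\begin{proof}
Put $g(\theta)=B/(\delta+a_N)$. By Lemma~\ref{lem:cons},
\[
L=\frac{\mu w}\delta+g+R,\qquad R=\sum_{i<N}a_i\Big(b_iH_i-\frac B{s(\delta+a_N)}\Big).
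\]
Fix $\ell>0$. We first estimate $R$ uniformly on $[0,\theta^\circ+\ell]$. The quantity $e^{-\nu\theta^\circ}$ is of exact order $\mu\delta$. On this interval we therefore have
\[
a_N\ge c(\mu\delta)^{\mu/\nu}\ge c\,\delta^{\mu/\nu},\qquad\mu\theta^2\le C\ln^2\delta,\qquad sW\le C(1+\mu\theta^2),\qquad\frac{a_f}{a_N}\le Ce^{-(\nu-\mu)\theta}.
\]
Since $\mu^*<\nu$, each of $\delta/a_N$, $1-q$, $\delta W$, $\delta\mu\theta$ and $\delta\theta a_f/a_N$ tends to zero. By \eqref{eq:cons} and \eqref{eq:wA},
\[
\delta sH_i=a+\frac{(W+\theta)a^2}A+o(1)=\frac aA\big(qw+(1-q)A+q\delta\theta\big)+o(1)=(1+o(1))\frac{aw}A .
\]
In the last step we used $A\le w$, $\theta/w\le\mu\theta/\rho_N$ and $aw/A\ge\mu w\ge\rho_N$. As also $\delta B/(\delta+a_N)\to0$, we obtain
\begin{equation}\label{eq:R}
R=(1+o(1))\frac w{\delta A}\sum_{i<N}b_ia_i\qquad\text{uniformly on }[0,\theta^\circ+\ell].
\end{equation}

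Now let $\tau=B\mu/a_N(\theta^\circ)$ and write $\theta=\theta^\circ+t$. For $t\le\ell$ we have
\begin{equation}\label{eq:tau}
g'(\theta)=(1+o(1))\,\tau e^{\mu t},\qquad
\frac{\mu w\,b_{N-1}a_{N-1}}{\delta a_N}=\tau\,\frac{e^{-(\nu-\mu)t}}{\nu-\mu},
\end{equation}
where the second identity is a restatement of \eqref{eq:thetamany}. For bounded $t$ we have $\theta\to\infty$, so $A\sim a_N/\mu$ and the term $i=N-1$ dominates the sum in \eqref{eq:R}. Therefore
\[
f(t):=\frac{L(\theta^\circ+t)-\mu w/\delta-g(\theta^\circ)}\tau\ \longrightarrow\ \int_0^te^{\mu^*x}dx+\frac{e^{-(\nu-\mu^*)t}}{\nu-\mu^*}
\]
uniformly on bounded sets. The limit has its only minimum at $t=0$.

It remains to exclude large $|t|$. For $-\theta^\circ\le t\le0$ we have $g'\le\tau$ and $A\le a/\mu\le Ca_N/\mu$. So \eqref{eq:R} and \eqref{eq:tau} give $f(t)\ge ce^{(\nu-\mu)|t|}-|t|$. For $t\ge\ell$ we use $H_i\ge0$ and the monotonicity of $s$:
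\[
L(\theta^\circ+t)-\frac{\mu w}\delta\ge\frac B{s(\theta^\circ+\ell)}\ge g(\theta^\circ+\ell)-\frac{B\,a_f(\theta^\circ+\ell)}{a_N(\theta^\circ+\ell)^2}.
\]
Since $a_f(\theta^\circ+\ell)=O(\mu\delta)$ and $\delta/a_N\to0$, the last term is $o(\tau)$. Hence $f(t)\ge\ell-o(1)$ uniformly in $t\ge\ell$. Taking $\ell$ large, we see that $\opt-\theta^\circ$ is bounded, and so it tends to zero.

At both $\opt$ and $\theta^\circ$ we have $\delta L=\mu w+\delta g(\theta^\circ)+O(\delta\tau)=\mu w+o(1)$, while $\delta L(0)\to1$.
\end{proof}

\subsection{The case of two phases}

\begin{Corollary}\label{cor:H2}
Let $N=2$ with $\mu_1$ fixed, and let $\rho_1$, $\rho_2$ and $\mu_1-\mu_2$ be bounded away from zero. If $\mu_2(1-\rho)\to0$, then
\[
\opt=\frac1{\mu_1}\ln\frac{(\mu_1-\mu_2)(1-\rho_1+\rho_1\mu_2/\mu_1)}{\mu_2(1-\rho)}+o(1).
\]
\end{Corollary}

\begin{proof}
It is enough to consider sequences along which all parameters converge. If $\delta\to0$, apply Theorem~\ref{th:many} with $B=\rho_1(1-\mu_2/\mu_1)$ and $\mu_2w=1-\rho_1+\rho_1\mu_2/\mu_1-\delta$. Otherwise $\mu_2\to0$, and the claim is \eqref{eq:H2fixed}.
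\end{proof}

Formula \eqref{eq:ABO} was derived for a fixed load, and it does not extend to heavy traffic. For a fixed two-phase distribution, $\tilde\theta/\opt\to\mu_1/(\mu_1-\mu_2)$ as $\rho\to1$. If $\mu_2>\mu_1/2$, then $a(\tilde\theta)=o(\delta)$, and \eqref{eq:lower} gives $\liminf\T(\tilde\theta)/\T(0)\ge1$. By Theorem~\ref{th:many} the optimal ratio tends to $\lim\mu_2w<1$.

\section{Heavy-tailed job size distribution}\label{sec:heavy}

\subsection{Notations}

In this section $F$ is fixed, $\F>0$ everywhere, and $\lambda\uparrow1/m$. A choice of thresholds $\theta=\theta(\rho)$ is called \emph{asymptotically optimal} if $\T(\theta)/\T(\opt)\to1$. Let $h(x)=\E(X-x)^+$, and let $m_\theta=h(\theta)/\F(\theta)$ be the mean residual size. Let $Y_\theta$ have the conditional law of $(X-\theta)/m_\theta$ given $X>\theta$. Then
\[
\E Y_\theta=1,\qquad k(0)=\frac q{m_\theta},\qquad\frac Aa=\frac{m_\theta\E Y_\theta^2}2\ge\frac{m_\theta}2 .
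\]

\subsection{Infinite variance}

\begin{Theorem}\label{th:inf}
Suppose that
\begin{equation}\label{eq:H1}
\limsup_{x\to\infty}\frac{\E[\min(X,x)^2]}{x\,\E(X-x)^+}<\infty .
\end{equation}
Then, as $\rho\to1$, uniformly in $\theta\ge0$,
\[
L(\theta)\sim\frac1{1-\rho_\theta}+\frac{1-\rho_\theta}{1-\rho}.
\]
Consequently $\T(\opt)\sim2m/\sqrt{1-\rho}$, and $\theta$ is asymptotically optimal if and only if $1-\rho_\theta\sim\sqrt{1-\rho}$.
\end{Theorem}

By Karamata's theorem \cite{BGT}, condition \eqref{eq:H1} holds if $\F$ is regularly varying with index $-\beta$, $1<\beta<2$. The ratio then tends to $2(\beta-1)/(2-\beta)$.

\begin{proof}
Since $\Phi(s)\ge2\delta^{-1/2}\to\infty$, it is enough to show that $Q=o(\Phi(s))$ uniformly in $\theta>0$. By \eqref{eq:H1} there is $K>1$ such that, for all $x>0$,
\[
M(x):=\int_0^xh(y)\,dy=xh(x)+\tfrac12\E[\min(X,x)^2]\le Kxh(x).
\]
In particular $W+\theta\le K\theta$. Also $M'/M\ge1/(Kx)$, so for $y\ge x$ we have $Kyh(y)\ge M(y)\ge(y/x)^{1/K}xh(x)$. That is,
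\begin{equation}\label{eq:potter}
h(y)/h(x)\ge K^{-1}(x/y)^\gamma,\qquad\gamma=1-1/K\in(0,1).
\end{equation}

As $k$ is nonincreasing, $\int_{\pi/(2\omega)}^\infty\cos(\omega x)k(x)\,dx\le0$ for $\omega>0$. Together with \eqref{eq:potter}, this gives
\[
|1-\hat k(\omega)|\ge1-\int_0^{2/\omega}k(x)\,dx=1-q+q\,\frac{h(\theta+2/\omega)}{h(\theta)}\ge c\big(1-q+\min(\omega\theta,1)^\gamma\big).
\]
Choose $\xi\in(0,1)$ with $\gamma(2-\xi)<1$, and split the integral \eqref{eq:planch} at $\omega=1/\theta$. Below this point we use $|\hat k|\le1$ and $(1-q+y^\gamma)^2\ge(1-q)^\xi y^{\gamma(2-\xi)}$. Above it we use Plancherel's identity and $\|k\|_2^2\le k(0)$. We obtain
\[
\theta\|r\|_2^2\le C\int_0^1\frac{dy}{(1-q+y^\gamma)^2}+C\theta k(0)\le C(s/\delta)^\xi+C\theta k(0).
\]
Therefore $Q\le C\Phi(s)^\xi+C\theta k(0)$.

Given $\eta>0$, choose $\theta_1$ such that $\theta\F(\theta)\le\eta m$ for $\theta\ge\theta_1$. For these $\theta$ we have $\theta k(0)\le\eta/s\le\eta\Phi(s)$. For $\theta\le\theta_1$ we have $\theta k(0)\le\theta_1/h(\theta_1)$. Hence $Q=o(\Phi(s))$ uniformly.

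Finally, $\Phi(s)=\delta^{-1/2}(\zeta+1/\zeta)$ with $\zeta=s/\sqrt\delta$, and $s$ takes every value in $(\delta,1]$. This gives the remaining claims.
\end{proof}

Thus these distributions attain asymptotically the lower bound \eqref{eq:lower}, which holds for every job size distribution.

\subsection{Finite variance}

Here the term $Q$ is no longer negligible, and we need its asymptotics.

\begin{Lemma}\label{lem:four}
Along any sequence of loads and thresholds with $q\to1$, we have
\[
2\|r\|_2^2\sim\frac1{(1-q)\,m_\theta\,\Lambda}
\]
in each of the following cases:

\textup{(i)} the variables $Y_\theta^2$ are uniformly integrable, and $\Lambda=\E Y_\theta^2/2$;

\textup{(ii)} $\F(x)\sim C_0x^{-2}$ with $C_0>0$, $\theta\to\infty$, and $\Lambda=\ln\frac1{1-q}$.
\end{Lemma}

\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{Theorem}\label{th:fin}
Suppose that $m_\theta\to\infty$ as $\theta\to\infty$ and that the family $\{Y_\theta^2:\theta\ge0\}$ is uniformly integrable. Then, as $\rho\to1$, uniformly in $\theta\ge0$,
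\[
L(\theta)\sim\Psi(\theta):=\frac1{1-\rho_\theta}+\frac w{1-\rho}\cdot\frac{a(\theta)}{A(\theta)} .
\]
In particular, any minimizer of $\Psi$ is asymptotically optimal.
\end{Theorem}

The assumptions hold for regularly varying tails with index $-\beta<-2$, where Karamata's theorem bounds $\E Y_\theta^p$ for $2<p<\beta$. They also hold for lognormal distributions and for Weibull distributions with shape less than one, where l'H\^opital's rule gives $m_\theta\to\infty$ and $\E Y_\theta^3\to6$.

\begin{proof}
It is enough to consider sequences along which $\delta\to0$, $q$ converges, and $\theta$ either is bounded or tends to infinity. If $\theta$ is bounded, then $\Psi\ge c/\delta$ and $Wk(0)=O(1)$. If $\theta\to\infty$, then $s\to0$ and $Wk(0)\le w/(sm_\theta)=o(1/s)$. In both cases \eqref{eq:L} gives
\[
L=\frac1s+\frac a\delta+2(W+\theta)\|r\|_2^2+o(\Psi).
\]

Suppose that $q\to1$. By Lemma~\ref{lem:four}(i), $2\|r\|_2^2\sim sa/(\delta A)$. By \eqref{eq:wA}, $s(W+\theta)=w-A+\delta\theta$. Hence
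\[
\frac a\delta+2(W+\theta)\|r\|_2^2\sim\frac{a\,(w+\delta\theta)}{\delta A}.
\]
Since $a\theta\le w$ and $\delta/a\to0$, we have $\delta\theta\to0$. Thus $L\sim\Psi$.

Suppose that $\lim q<1$. Then $s=O(\delta)$, so $\theta\to\infty$ and $a/\delta=O(1)$. Also $wa/(\delta A)\le2w/(\delta m_\theta)=o(1/s)$. By \eqref{eq:rbounds} and \eqref{eq:wA},
\[
(W+\theta)\|r\|_2^2\le\frac{C(W+\theta)q}{m_\theta}\le\frac{Cw}{sm_\theta}=o(1/s).
\]
So $L$ and $\Psi$ are both asymptotic to $1/s$.
\end{proof}

\subsection{Power tails}

\begin{Theorem}\label{th:power}
Let $\F(x)\sim C_0x^{-\beta}$ with $C_0>0$ and $\beta>1$. As $\delta=1-\rho\to0$,
\begin{align*}
\opt&\sim\Big(\frac{C_0}{(\beta-1)m\sqrt\delta}\Big)^{1/(\beta-1)},&\T(\opt)&\sim\frac{2m}{\sqrt\delta},&&\text{if }1<\beta<2,\\
\opt&\sim\frac{\sqrt2\,C_0}{m\sqrt\delta},&\T(\opt)&\sim\frac{2\sqrt2\,m}{\sqrt\delta},&&\text{if }\beta=2,\\
\opt&\sim\Big(\frac{(\beta-2)\,C_0\,d}{2(\beta-1)^2m^2\delta}\Big)^{1/\beta},&\T(\opt)&\sim\frac{\beta(\beta-2)\,d}{2(\beta-1)\,\delta\,\opt},&&\text{if }\beta>2.
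\end{align*}
\end{Theorem}

\begin{proof}
As $\theta\to\infty$ we have $a\sim C_0\theta^{1-\beta}/((\beta-1)m)$ and $m_\theta\sim\theta/(\beta-1)$. The case $\beta<2$ now follows from Theorem~\ref{th:inf}.

Let $\beta=2$ and write $s=\zeta\sqrt\delta$. Suppose that $\zeta$ stays in a compact subset of $(0,\infty)$. Then $a\sim s$, and both $\theta$ and $1/(1-q)$ are of exact order $\delta^{-1/2}$. Also $W\sim\theta\ln\theta$, $Wk(0)=O(\ln\theta)$ and $\ln\frac1{1-q}\sim\ln\theta$. Lemma~\ref{lem:four}(ii) gives $Q\sim1/(1-q)=s/\delta$, so
\[
L\sim\delta^{-1/2}(1/\zeta+2\zeta).
\]
In particular $L(\opt)=O(\delta^{-1/2})$, and by \eqref{eq:lower} the optimal $\zeta$ does stay in a compact set. Hence it tends to $1/\sqrt2$, which gives the second line.

Let $\beta>2$, and let $\theta_0$ be the stated approximation of $\opt$. Here $A/a\sim\theta/(\beta-2)$, and $a(\theta_0)$ is of order $\delta\theta_0$, which is much larger than $\delta$. For $t$ in a compact subset of $(0,\infty)$, Theorem~\ref{th:fin} gives
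\[
L(t\theta_0)\sim\frac{(\beta-2)d}{2m\delta\theta_0}\Big(\frac{t^{\beta-1}}{\beta-1}+\frac1t\Big).
\]
The bracket has its only minimum, equal to $\beta/(\beta-1)$, at $t=1$. The first term of $\Psi$ increases with $\theta$, and the second is at least $c/(\delta(1+\theta))$. So neither $t\to\infty$ nor $t\to0$ can be optimal, and the third line follows.
\end{proof}

For $\beta>2$ the optimal sojourn time is of order $\delta^{-(\beta-1)/\beta}$. Chen and Dong \cite{CD} obtained this exponent, up to an arbitrarily small loss, for their two-class rule with known job sizes. TLPS attains it without size information.

The infinite mixtures of \cite{ABO} have $p_i\propto i^{-\gamma_1}$ and $\mu_i\propto i^{-\gamma_2}$. Comparing the sum with an integral shows that they have power tails with $\beta=(\gamma_1-1)/\gamma_2\in(1,2)$, so the first line of Theorem~\ref{th:power} applies to them.

It was suggested in \cite{ABO} that the upper bound $\overline\Upsilon$ proved there could serve to choose the threshold for such tails. We can now measure the resulting loss. In our notation, $\lambda\overline\Upsilon$ is the right side of \eqref{eq:L} with $\|r\|_2^2$ replaced by $\|k\|_2^2/(1-q)$. For $1<\beta<2$ and $s$ of order $\sqrt\delta$, we have $W+\theta\sim\theta/(2-\beta)$ and $\|k\|_2^2\sim(\beta-1)^2/((2\beta-1)\theta)$. Hence
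\[
\lambda\overline\Upsilon\sim\frac1s+\chi\,\frac s\delta,\qquad\chi=\frac\beta{(2-\beta)(2\beta-1)}>1 .
\]
Since also $\lambda\overline\Upsilon\ge\Phi(s)-2$, a minimizer of $\overline\Upsilon$ has $s\sim\sqrt{\delta/\chi}$. By Theorem~\ref{th:inf}, its expected sojourn time exceeds the optimum by the asymptotic factor $(\chi^{1/2}+\chi^{-1/2})/2$. This factor is close to one for $\beta$ near $1$, but it is unbounded as $\beta\uparrow2$.

\section{Conclusion}

For any continuous job size distribution with finite mean, the expected sojourn time under TLPS reduces to elementary terms and the $L^2$ norm of one resolvent. From this we obtained the optimal threshold in three limits.

For separable classes of short and very long jobs satisfying (R), it is a quantile of the short job size. For finitely many exponential phases in heavy traffic, it grows like $\ln\frac1{1-\rho}$ divided by the second smallest rate, and we found the additive constant. For power tails in heavy traffic, the rule changes at tail index two. Below this index it is $1-\rho_\theta\sim\sqrt{1-\rho}$, whatever the other features of the distribution.

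Our results on the threshold are asymptotic, and we have not given rates of convergence. We have also not treated the boundary between the two cases of Theorem~\ref{th:two}.

\section{Appendix: Proof of Lemma~\ref{lem:four}}

Write $Y=Y_\theta$ and $\eta=1-q$, and let
\[
\varphi(\omega)=\int_0^\infty e^{-i\omega x}\,\mathbb P(Y>x)\,dx=\frac{1-\E e^{-i\omega Y}}{i\omega}.
\]
Then $|\varphi(\omega)|\le\min(1,2/\omega)$ and $\hat k(\omega)=q\varphi(m_\theta\omega)$. By \eqref{eq:planch},
\[
\|r\|_2^2=\frac{q^2}{\pi m_\theta}\,I,\qquad I=\int_0^\infty\frac{|\varphi|^2}{|\eta+q(1-\varphi)|^2}\,d\omega .
\]
We have to show that $\eta\Lambda I\to\pi/2$. In both cases of the lemma, $\Lambda\ge1/2$ eventually and $\Lambda\sqrt\eta\to0$. Since $\operatorname{Re}(1-\varphi)\ge0$,
\begin{equation}\label{eq:den}
|\eta+q(1-\varphi)|^2\ge\eta^2+q^2|1-\varphi|^2 .
\end{equation}

\emph{The range $\omega>\sqrt\eta$.} We have $i\omega(1-\varphi)=-\E[1-\cos\omega Y]+i\,\E[\omega Y-\sin\omega Y]$. For $y\ge0$ we have $(1-\cos y)+(y-\sin y)\ge cy\min(y,1)$. Also $\E[Y;\,Y\ge1/2]\ge1/2$, because $\E Y=1$. Therefore
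\[
|1-\varphi(\omega)|\ge c\,\E[Y\min(\omega Y,1)]\ge c\min(\omega,1),
\]
with absolute constants. By \eqref{eq:den}, this range contributes $O(\eta^{-1/2})$ to $I$, and hence $o(1)$ to $\eta\Lambda I$.

\emph{The range $\omega\le\sqrt\eta$.} In case (i), Taylor's formula and uniform integrability give $1-\varphi(\omega)=i\omega\Lambda(1+o(1))$ uniformly on this range.

In case (ii), put $V(x)=\E(Y-x)^+=h(\theta+m_\theta x)/h(\theta)$. This function is decreasing, and $V(x)=(1+o(1))/(1+x)$ uniformly in $x\ge0$. Integration by parts gives $1-\varphi(\omega)=i\omega\int_0^\infty e^{-i\omega x}V(x)\,dx$, as an improper integral. We have
\[
\Big|\int_0^{1/\omega}(e^{-i\omega x}-1)V(x)\,dx\Big|\le\omega\int_0^{1/\omega}xV(x)\,dx=O(1),\qquad
\Big|\int_{1/\omega}^\infty e^{-i\omega x}V(x)\,dx\Big|\le\frac{2V(1/\omega)}\omega=O(1).
\]
Hence $1-\varphi(\omega)=i\omega\ln(1/\omega)(1+o(1))$ uniformly on the range, and $\ln(1/\omega)\ge\Lambda/2$ there.

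Now substitute $\omega=\eta y/\Lambda$. In both cases $|1-\varphi|/\eta\ge cy$ on the whole range. For each fixed $y>0$ we have $(1-\varphi)/\eta\to iy$ and $\varphi\to1$. By \eqref{eq:den} and dominated convergence,
\[
\eta\Lambda I=\int_0^{\Lambda/\sqrt\eta}\frac{|\varphi|^2}{|1+q(1-\varphi)/\eta|^2}\,dy+o(1)\ \longrightarrow\ \int_0^\infty\frac{dy}{1+y^2}=\frac\pi2 .
\]
This proves the lemma. \qed

\end{document}
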